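# Smoothing with Incommensurate Rates for Mathematical Programs with Equilibrium Constraints: Convergence without MPEC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperparameter selection for support vector classification (SVC) leads to mathematical programs with equilibrium constraints (MPECs) whose active gradients may be linearly dependent. Wang, Li and Zhang proved that Fischer–Burmeister smoothing of an affine MPEC has C-stationary limits if MPEC-LICQ holds at the limit and LICQ holds at the iterates. We remove both hypotheses by smoothing the $i$-th pair with parameter $\epsilon^{p_i}$, where the exponents are linearly independent over $\mathbb Q$. For real analytic constraints all limits are asymptotically C-stationary, and the independence of the exponents is necessary for this. With small shifts and a weak second order condition, the limits are asymptotically M-stationary. For affine problems, an additional tilt of the objective makes the iterates bounded and the limits strongly M-stationary. The tilt also gives local quadratic convergence of the damped Newton method without a second order assumption. The parameters depend only on the dimensions, and the subproblems may be solved inexactly.

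## 1. Introduction

Selecting a hyperparameter by cross-validation is a bilevel problem. When the training problem is convex, its optimality conditions turn the bilevel problem into an MPEC; see [17] for $L_1$-loss SVC. A convenient way to solve an MPEC is to replace each complementarity condition by one smooth equation, since the resulting KKT system can be handled by Newton's method. We first review what is known about the limits of this procedure.

Facchinei, Jiang and Qi [6] analyzed smoothing for strongly monotone, regular lower-level problems. Fukushima and Pang [7] used the smoothed Fischer–Burmeister (FB) function. They obtained B-stationary limits under MPEC-LICQ, a second order condition and asymptotic weak nondegeneracy. Wang and Biegler combined a common smoothing parameter with adaptive shifts of the same order. They obtained C- and M-stationary limits under MPEC-LICQ, and in [22] refined this analysis towards B-stationarity. The work closest to ours is that of Wang, Li and Zhang [23]. Their Theorem 3.1 states that, for affine data, limits of exact stationary points of the FB subproblems are C-stationary under MPEC-LICQ at the limit and LICQ at the iterates. They also prove quadratic convergence of a damped Newton method under a second order assumption.

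Weaker hypotheses are known for other kinds of subproblems. The Scholtes relaxation gives C-stationarity under MPEC-MFCQ [9]. The Kanzow–Schwartz relaxation gives M-stationarity under conditions that all affine constraints satisfy [11, 19], although this can be lost with inexact solves [12]. Andreani et al. [1] introduced asymptotic C- and M-stationarity together with the weakest matching constraint qualifications. A recent smoothed augmented Lagrangian method is analyzed in these terms in [21]. Methods that keep complementarity constraints in their subproblems can reach B-stationarity [13].

Two points emerge. (i) The standard theory of equality-constrained smoothing rests on MPEC-LICQ, which fails for the SVC problem as soon as two pairs are biactive [16]. (ii) This is a defect of the method itself: Section 6 gives an open set of SVC data for which local minimizers of the subproblems in [23] accumulate at points that are not even weakly stationary.

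We therefore ask whether the smoothing parameters can be chosen, independently of the data, so that MPEC-LICQ is no longer needed. Our contribution has three parts.

- First, rationally independent smoothing rates remove both hypotheses of [23, Theorem 3.1]. They also allow inexact solves and analytic constraints (Theorem 3.4). The condition on the rates is necessary (Proposition 6.1).
- Second, shifts and a weak second order condition strengthen the conclusion to M-stationarity (Theorem 3.6). For affine problems, a tilt strengthens it further to Gfrerer's strong M-stationarity [8], with boundedness of the iterates and a rate (Theorem 3.7). To our knowledge, this has not been proved for any smoothing or relaxation method without a constraint qualification.
- Third, the tilted subproblems are solvable for every SVC data set, and their Newton matrices are automatically nonsingular for small $\epsilon$ (Theorems 4.2 and 5.2).

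Several ingredients are borrowed. Resolving degeneracy by powers of a small parameter goes back to Charnes [3], and a generic perturbation is also used in [8]. Genericity of constraint qualifications is studied in [2, 20]. Our key estimate, Lemma 3.3, is a logarithmic relative of the tame Sard theorems in [10, 15].

Section 2 states the problem. Section 3 contains the method and its convergence theory. Section 4 treats feasibility of the subproblems, and Section 5 their solution. Section 6 gives examples, and Section 7 concludes.

**Notations.** We write $[k]=\{1,\dots,k\}$ and $Dg$ for the Jacobian of $g$. A subscript $J$ selects the components indexed by $J$. Constants in $O(\cdot)$ do not depend on the iteration index $t$, which is often suppressed.

## 2. Degenerate MPEC: A Motivating Example

Consider

$$\min_{v\in\mathbb R^n} f(v)\quad\text{s.t.}\quad G(v)\ge0,\ \ H(v)\ge0,\ \ G(v)^\top H(v)=0. \tag{MPEC}$$

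Throughout, $f$ is continuously differentiable and $G,H:\mathbb R^n\to\mathbb R^m$ are real analytic. In [23], all three maps are affine and $n=m+1$.

Put $h=(G,H):\mathbb R^n\to\mathbb R^{2m}$. The $i$-th *pair* is $\{i,m+i\}$, and $j'$ denotes the partner of $j\in[2m]$. A quantity attached to a pair may be indexed by either member.

The SVC model of [17, 23] has variables $v=(C,\zeta,z,\alpha,\xi)$ and reads

$$\begin{aligned}\min\ \tfrac1N\mathbf 1^\top\zeta\quad\text{s.t.}\quad&0\le\zeta\perp AB^\top\alpha+z\ge0, &&0\le z\perp\mathbf 1-\zeta\ge0,\\ &0\le\alpha\perp BB^\top\alpha-\mathbf 1+\xi\ge0, &&0\le\xi\perp C\mathbf 1-\alpha\ge0.\end{aligned}\tag{1}$$

Here $C$ is the hyperparameter and $\zeta\in\mathbb R^N$ records validation errors. The matrices $A$ and $B$ are block diagonal, with one block per fold. Their rows are the validation and training samples, respectively, multiplied by their labels.

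Let $v^*$ be feasible for (MPEC). *MPEC-LICQ* means that the gradients $\nabla h_j(v^*)$ with $h_j(v^*)=0$ are linearly independent. Define

$$\begin{aligned}
\Lambda_W&=\{\eta\in\mathbb R^{2m}:\ \eta_j=0\text{ whenever }h_j(v^*)>0\},\\
\Lambda_C&=\{\eta\in\Lambda_W:\ \eta_j\eta_{j'}\ge0\text{ for all }j\},\\
\Lambda_M&=\{\eta\in\Lambda_W:\ \text{for all }j,\ \eta_j\eta_{j'}=0\text{ or }\eta_j,\eta_{j'}>0\},\\
\Lambda_S&=\{\eta\in\Lambda_W:\ \eta_j\ge0\text{ whenever }h_j(v^*)=h_{j'}(v^*)=0\}.
\end{aligned}$$

**Definition 2.1.** (a) The point $v^*$ is *weakly, C-, M-* or *S-stationary* if $\nabla f(v^*)=Dh(v^*)^\top\eta$ for some $\eta$ in $\Lambda_W$, $\Lambda_C$, $\Lambda_M$ or $\Lambda_S$, respectively.

(b) [8] It is *strongly M-stationary* if there is a set $J$ of active indices, meeting every pair, such that:

- $\{\nabla h_j(v^*)\}_{j\in J}$ is a basis of the span of the active gradients;
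- $\nabla f(v^*)=\sum_{j\in J}\eta_j\nabla h_j(v^*)$, with $\eta_j,\eta_{j'}\ge0$ whenever $\{j,j'\}\subseteq J$.

Strong M-stationarity implies M-stationarity, and under MPEC-LICQ it equals S-stationarity. For $\min\{-y:0\le x\perp y\ge0\}$, the origin is M-stationary but not strongly M-stationary.

**Definition 2.2** (cf. [1]). Let $X\in\{C,M\}$.

(a) The point $v^*$ is *AX-stationary* (asymptotically X-stationary) if there are $v^t\to v^*$ and $\eta^t\in\Lambda_X$ with $Dh(v^t)^\top\eta^t\to\nabla f(v^*)$.

(b) It is *AX-regular* if every limit of $Dh(v^t)^\top\eta^t$, with $v^t\to v^*$ and $\eta^t\in\Lambda_X$, belongs to $Dh(v^*)^\top\Lambda_X$.

A point that is AX-stationary and AX-regular is X-stationary. MPEC-LICQ implies both regularity conditions, because it forces $\eta^t$ to be bounded. **If $h$ is affine, both hold at every feasible point**, because $Dh^\top\Lambda_X$ is a finite union of polyhedral cones and hence closed.

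## 3. Solution Method

Let $\phi_e(x,y)=x+y-\sqrt{x^2+y^2+e^2}$. Fix exponents

$$p\in[1,\infty)^m,\qquad q\in(0,\tfrac14)^{2m},\qquad \omega\in(0,\tfrac14)^n$$

whose $k=3m+n$ entries are linearly independent over $\mathbb Q$. For example, the numbers $2^{l/k}$, $0\le l<k$, are independent because $x^k-2$ is irreducible. One may take $m$ of them for $p$ and divide the others by $8$.

For $\epsilon\in(0,1)$, the subproblem is

$$\min_v\ f(v)+\tau^\top v\quad\text{s.t.}\quad \Phi_i(v):=\phi_{\epsilon^{p_i}}\big(h_i(v)+s_i,\ h_{i'}(v)+s_{i'}\big)=0,\quad i\in[m]. \tag{NLP$_\epsilon$}$$

We consider three variants.

| Variant | Shift $s$ | Tilt $\tau$ |
|---|---|---|
| plain | $0$ | $0$ |
| shifted | $s_j=\epsilon^{q_j}$ | $0$ |
| tilted | $s_j=\epsilon^{q_j}$ | $\tau_l=\epsilon^{\omega_l}$ |

The method of [23] corresponds to $s=0$, $\tau=0$ and $p=\mathbf 1$. The plain variant differs from it only in $p$, which may be arbitrarily close to $\mathbf 1$. Let $L(v,\lambda)=f(v)+\tau^\top v-\lambda^\top\Phi(v)$.

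**Algorithm 1.** Choose $\epsilon_t\searrow0$. For each $t$, compute $(v^t,\lambda^t)$ such that, with $\epsilon=\epsilon_t$,

$$\|\nabla_vL(v^t,\lambda^t)\|\le\epsilon,\qquad |\Phi_i(v^t)|\le\epsilon^{4p_i}\quad(i\in[m]). \tag{2}$$

Where stated, we also require that $f\in C^2$ and that, for some $K_0$ independent of $t$,

$$d^\top\nabla^2_{vv}L(v^t,\lambda^t)\,d\ge-K_0\|d\|^2\qquad\text{for all }d\in\ker D\Phi(v^t). \tag{SO}$$

Local minimizers at which LICQ holds satisfy (2), and (SO) with $K_0=0$.

We begin by rewriting the derivatives. Given any $(v,\lambda)$, let $\rho_i$ be the square root occurring in $\Phi_i(v)$, and set

$$r_i=\Phi_i(v),\qquad a_j=h_j(v)+s_j-r_j,\qquad \kappa_i=\frac{\lambda_ia_ia_{i'}}{\rho_i},\qquad \eta_j=\frac{\kappa_j}{a_j}.$$

The quantities $r,\rho,\kappa$ belong to pairs, while $a,\eta\in\mathbb R^{2m}$.

**Lemma 3.1.** The following hold.

(a) $a_j>0$ and $a_ja_{j'}=(\epsilon^{2p_j}+r_j^2)/2$. In particular, $\eta_j$ and $\eta_{j'}$ have the same sign.

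(b) $\nabla\Phi_i=(a_{i'}\nabla h_i+a_i\nabla h_{i'})/\rho_i$. Hence $D\Phi^\top\lambda=Dh^\top\eta$.

(c) Let $f\in C^2$, $d\in\ker D\Phi$ and $\theta_j=\nabla h_j^\top d/a_j$. Then $\theta_{j'}=-\theta_j$ and

$$d^\top\nabla^2_{vv}L\,d=d^\top\Big(\nabla^2f-\sum_{j=1}^{2m}\eta_j\nabla^2h_j\Big)d+2\sum_{i=1}^m\kappa_i\theta_i^2 .$$

*Proof.* Fix a pair. Let $x,y$ be the arguments of $\phi=\phi_e$, and put $a=x-r$ and $b=y-r$. Since $r=x+y-\rho$, we have $a=\rho-y>0$ and $b=\rho-x>0$. Expanding $r^2$ gives $r^2+e^2=2(\rho-x)(\rho-y)$, which is (a). Next, $\nabla\phi=(b,a)^\top/\rho$, which is (b).

Finally, $-\nabla^2\phi=(\rho^2I-(x,y)^\top(x,y))/\rho^3$ and $ax-by=\rho(a-b)$. The quadratic form of $-\nabla^2\phi$ at $(a,-b)$ therefore equals $2ab/\rho$. The chain rule gives (c). ∎

By (a) and (2), every accumulation point of $\{v^t\}$ is feasible for (MPEC). The difficulty is that the multiplier $\eta_j=\kappa_j/a_j$ of an *inactive* constraint need not tend to zero. The next two lemmas show that independent rates prevent this.

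We call a set or map *definable* if it is globally subanalytic. We use the following published facts.

**(F1)** [4] Semialgebraic sets and restrictions of analytic functions to compact cubes are definable, as is anything obtained from them by a first-order formula. Finitely many definable sets admit a compatible cylindrical cell decomposition. A definable surjection has a definable right inverse. A definable map on $Y\subseteq\mathbb R^k$ is $C^1$ on an open definable set $U\subseteq Y$ such that $Y\setminus U$ has empty interior.

**(F2)** (Preparation theorem [18, 5].) If $P:\mathbb R^{k-1}\times\mathbb R\to\mathbb R$ is definable, then $\mathbb R^k$ is covered by finitely many definable sets, on each of which

$$P(x,y)=b(x)\,|y-\vartheta(x)|^{c_0}\,V(x,y).$$

Here $c_0\in\mathbb Q$, the functions $b,\vartheta,V$ are definable, $y\ne\vartheta(x)$, and $\frac12<V<2$.

A sequence of positive vectors $u^t\in\mathbb R^k$ has *type* $\pi\in\mathbb R^k$ if $u_i^t=\epsilon_t^{\pi_i+o(1)}$ for each $i$. The next lemma is a routine consequence of (F2).

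**Lemma 3.2.** Let $u^t$ have type $\pi$, where $\pi_1,\dots,\pi_k$ are linearly independent over $\mathbb Q$.

(a) Let $P:\mathbb R^k\to\mathbb R$ be definable. Either $P(u^t)=0$ for all large $t$, or $P(u^t)=\pm\epsilon_t^{c+o(1)}$ with a fixed sign and with $c$ in the rational span of the $\pi_i$.

(b) Suppose a definable set $Y$ contains $u^t$ for infinitely many $t$. Then, for every $R>0$ and all large $t$, it contains the box $Q_t=\{u>0:|\log(u_i/u_i^t)|\le R,\ i\in[k]\}$.

*Proof.* (a) We use induction on $k$, the case $k=0$ being trivial. Write $u^t=(x^t,y^t)$, and take a cell decomposition compatible with the cover in (F2). The induction hypothesis, applied to indicator functions, shows that $x^t$ eventually stays in one cell of $\mathbb R^{k-1}$.

Let $w$ be any definable function of $x$. By induction, $w(x^t)$ is eventually zero or equals $\pm\epsilon_t^{c+o(1)}$, where $c\neq\pi_k$ by independence. So one of $y^t$ and $w(x^t)$ is negligible compared with the other. Hence $y^t-w(x^t)=\pm\epsilon_t^{c'+o(1)}$, with a fixed sign and with $c'$ in the rational span.

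Apply this to the functions whose graphs bound the cells over the base cell. It follows that $u^t$ eventually stays in one cell. On that cell, apply it to $w=\vartheta$ and apply the induction hypothesis to $b$. This proves (a).

(b) By (a) for the indicator of $Y$, we have $u^t\in Y$ for all large $t$. Suppose $Q_t\not\subseteq Y$ for infinitely many $t$. For every second such $t$, replace $u^t$ by a point of $Q_t\setminus Y$. The new sequence has type $\pi$ and lies both inside and outside $Y$ infinitely often. This contradicts (a). ∎

**Lemma 3.3.** Let $g:\mathbb R^n\to\mathbb R^k$ be analytic and $\{v^t\}$ bounded. Suppose $g(v^t)$ has a type with rationally independent entries. Then

$$\sigma(v^t)\to\infty,\qquad\text{where}\quad\sigma(v)=\min_{\|\kappa\|=1}\Big\|\sum_{i=1}^k\kappa_i\frac{\nabla g_i(v)}{g_i(v)}\Big\|.$$

*Proof.* Otherwise there is $K>0$ such that a subsequence lies in the definable set

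$$Z=\{v:\ \|v\|_\infty\le K,\ g(v)>0,\ \sigma(v)\le K\}.$$

Pass to this subsequence and put $u^t=g(v^t)$. By (F1), there is a definable map $\psi:g(Z)\to Z$ with $g(\psi(u))=u$. It is $C^1$ on an open definable set $U$ such that $g(Z)\setminus U$ has empty interior. By Lemma 3.2(b), $u^t\in U$ for large $t$.

Let $u\in U$, and let $\kappa$ attain the minimum in $\sigma(\psi(u))$. Differentiating $g(\psi(u))=u$ gives

$$u_i\,\partial_i\psi(u)^\top\sum_{l}\kappa_l\frac{\nabla g_l(\psi(u))}{u_l}=\kappa_i\qquad(i\in[k]).$$

The sum has norm at most $K$, and some $|\kappa_i|$ is at least $k^{-1/2}$. Thus $|u_i\,\partial_i\psi_l(u)|\ge c:=1/(K\sqrt{kn})$ for some $i\in[k]$ and $l\in[n]$.

We can therefore fix $i$, $l$ and a sign such that the definable set

$$Y=\{u\in U:\ \pm u_i\,\partial_i\psi_l(u)\ge c\}$$

contains infinitely many $u^t$. Apply Lemma 3.2(b) with $R=3K/c$. For large $t$, the points obtained from $u^t$ by multiplying its $i$-th coordinate by $\exp(w)$, $0\le w\le R$, all lie in $Y$. Along this segment $\pm d\psi_l/dw\ge c$, so $\psi_l$ changes by at least $3K$. This contradicts $|\psi_l|\le K$. ∎

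We can now remove both hypotheses of [23, Theorem 3.1].

**Theorem 3.4.** Every accumulation point $v^*$ of the plain variant of Algorithm 1 is AC-stationary. If $G$ and $H$ are affine, or more generally if $v^*$ is AC-regular, then $v^*$ is C-stationary.

*Proof.* Pass to a subsequence with $v^t\to v^*$. The $a_j$ are bounded, so Lemma 3.1(a) gives $a_j\ge c\,\epsilon^{2p_j}$ for some $c>0$. Since $h_j(v^t)=a_j+r_j$ and $|r_j|\le\epsilon^{4p_j}$,

$$h_j(v^t)=(1+o(1))a_j,\qquad \Big|\frac1{a_j}-\frac1{h_j(v^t)}\Big|=\frac{|r_j|}{a_jh_j(v^t)}=O(1).$$

Let $g_i=G_iH_i$. Then $g(v^t)$ has type $2p$, and $\nabla g_i/g_i=\nabla h_i/h_i+\nabla h_{i'}/h_{i'}$. For every $\lambda$, with its associated $\kappa$, Lemma 3.1(b) therefore yields

$$\|D\Phi(v^t)^\top\lambda\|\ge\big(\sigma(v^t)-O(1)\big)\|\kappa\|. \tag{3}$$

For $\lambda=\lambda^t$, the left side is bounded by (2). Since $\sigma(v^t)\to\infty$ by Lemma 3.3, we obtain $\kappa^t\to0$.

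Consequently $\eta_j^t=\kappa_j^t/a_j^t\to0$ whenever $h_j(v^*)>0$. Replace these entries of $\eta^t$ by zero and call the result $\bar\eta^t$. Then $\bar\eta^t\in\Lambda_C$ by Lemma 3.1(a), and $Dh(v^t)^\top\bar\eta^t\to\nabla f(v^*)$ by (2). ∎

We turn to the two variants with shifts. Put

$$\delta=\epsilon^{1/4},\qquad J=\{j\in[2m]:a_j\le\delta\}.$$

Apart from finitely many terms, $\{v^t\}$ splits into finitely many infinite subsequences on each of which $J$ is constant. By Lemma 3.1(a) and (2), $a_ja_{j'}\le\delta^8$, so $J$ meets every pair. Since also $\delta=o(s_j)$, we have

$$h_j(v^t)=-(1+o(1))s_j\quad(j\in J),\qquad\quad \frac{a_{l'}}{a_l}\le\delta^6\quad(l\notin J). \tag{4}$$

**Lemma 3.5.** Consider a subsequence on which $J$ is constant and $\nabla f(v^t)$ and $Dh(v^t)$ are bounded. Suppose that $\|Dh_J(v^t)^\top y\|\ge\|y\|/\beta$ for all $y$, where $1\le\beta=\beta_t\le1/\delta$. Then the following hold for large $t$.

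(a) $D\Phi(v^t)$ has full row rank, $\|\eta\|=O(\beta)$, and $\eta_l=O(\delta^5)$ for $l\notin J$.

(b) Suppose also that (SO) holds and that the Hessians of $f$ and of the $h_j$ are bounded along the subsequence. If $\{j,j'\}\subseteq J$ and $a_j\ge a_{j'}$, then $\eta_j\ge-O(\beta^3a_j)$.

*Proof.* (a) Let $W$ be the matrix with rows $w_j^\top$, $j\in J$, where

$$w_j=\nabla h_j\quad\text{if }j'\in J,\qquad\quad w_j=\nabla h_j+\frac{a_j}{a_{j'}}\nabla h_{j'}\quad\text{if }j'\notin J.$$

By (4), $W=Dh_J+O(\delta^6)$. Hence $\|W^\top y\|\ge\|y\|/(2\beta)$ for large $t$. Each $\nabla\Phi_i$ is a positive combination of the one or two rows of $W$ belonging to pair $i$. So $D\Phi$ has full row rank.

Moreover, $W^\top\eta_J=Dh^\top\eta=O(1)$ by (2), which gives $\eta_J=O(\beta)$. For $l\notin J$, we get $\eta_l=\eta_{l'}a_{l'}/a_l=O(\delta^5)$.

(b) Choose $d$ of minimal norm with $w_j^\top d=a_j$, $w_{j'}^\top d=-a_{j'}$, and $w_k^\top d=0$ for the other $k\in J$. Then $\|d\|=O(\beta a_j)$ and $d\in\ker D\Phi$.

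In Lemma 3.1(c) we have $\theta_j=1$, and $\theta$ vanishes on the other pairs contained in $J$. A pair with a member $l\notin J$ satisfies

$$|\kappa_l|\theta_l^2=|\eta_l|\,(\nabla h_l^\top d)^2/a_l=O(\delta^4\|d\|^2).$$

Thus (SO) gives $2\kappa_j\ge-O(\beta)\|d\|^2\ge-O(\beta^3a_j^2)$. Dividing by $2a_j$ proves (b). ∎

**Theorem 3.6.** Let $v^*$ be an accumulation point of the shifted or tilted variant. Then $v^*$ is AC-stationary. If (SO) holds, then $v^*$ is AM-stationary. In that case it is M-stationary whenever $G$ and $H$ are affine or $v^*$ is AM-regular.

*Proof.* Pass to a subsequence with $v^t\to v^*$ and $J$ constant. By (4), $h_J(v^*)=0$ and $-h_J(v^t)$ has type $q_J$. Lemma 3.3 with $g=-h_J$ gives, for large $t$,

$$\|Dh_J(v^t)^\top y\|\ge\sigma(v^t)\min_{j\in J}|h_j(v^t)|\,\|y\|\ge\delta\|y\|.$$

So Lemma 3.5 applies with $\beta=1/\delta$. The entries $\eta_l$ with $l\notin J$ tend to zero. Replacing them by zero proves AC-stationarity.

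Now assume (SO). Consider a pair $\{j,j'\}\subseteq J$ with $\kappa_j<0$, labeled so that $a_j\ge a_{j'}$. Parts (b) and (a) of Lemma 3.5 give, respectively,

$$|\eta_j|=O\Big(\frac{a_j}{\delta^3}\Big),\qquad\quad |\eta_j|=|\eta_{j'}|\frac{a_ja_{j'}}{a_j^2}=O\Big(\frac{\delta^7}{a_j^2}\Big).$$

Multiplying the square of the first bound by the second gives $|\eta_j|^3=O(\delta)$. Replace these entries by zero as well. The resulting vector $\bar\eta^t$ lies in $\Lambda_M$, and $\bar\eta^t-\eta^t\to0$. Hence $Dh(v^t)^\top\bar\eta^t\to\nabla f(v^*)$. ∎

For the affine class studied in [23], we need not even assume that an accumulation point exists.

**Theorem 3.7.** Let $f,G,H$ be affine, and let $\{v^t\}$ be generated by the tilted variant.

(a) The sequences $\{v^t\}$ and $\{\eta^t\}$ are bounded. The set $V^*$ of accumulation points of $\{v^t\}$ is finite and consists of C-stationary points. Moreover,
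$$\operatorname{dist}(v^t,V^*)=O\big(\epsilon_t^{\min_jq_j}\big).$$

(b) If (SO) holds, every $v^*\in V^*$ is strongly M-stationary.

(c) If (SO) holds and MPEC-LICQ holds at $v^*\in V^*$, then $v^*$ is S-stationary and is a local minimizer of (MPEC).

*Proof.* It suffices to treat one infinite subsequence on which $J$ is constant.

(a) Suppose $Dh_J^\top y=0$ with $y\ne0$. Then $y^\top h_J$ is a constant function. By (4), its value is $-\sum_{j\in J}(1+o(1))y_js_j$. This expression tends to zero, yet it is nonzero for large $t$ because the $q_j$ are distinct. That is impossible. So $Dh_J$ has full row rank, and Lemma 3.5 applies with constant $\beta$. Together with (2), it gives

$$\nabla f+\tau=Dh_J^\top\eta_J+O(\delta^4). \tag{5}$$

The $\omega_l$ are distinct and lie in $(0,\frac14)$. Hence, for every fixed $d\neq0$,

$$|d^\top(\nabla f+\tau)|/\delta\to\infty. \tag{6}$$

By (5) and (6), $Dh_J$ has trivial kernel, so it is invertible. Let $v^*$ be the unique zero of $h_J$. Then (4) gives $\|v^t-v^*\|=O(\|s\|)$. By (5) and Lemma 3.5(a), $\eta^t$ converges to a vector $\eta^*\in\Lambda_C$ supported on $J$, with $\nabla f=Dh^\top\eta^*$. Since there are finitely many sets $J$, this proves (a).

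(b) Take for $d$ the columns of $Dh_J^{-1}$ in (5) and (6). This shows that $|\eta_j|/\delta\to\infty$ for each $j\in J$. Let $\{j,j'\}\subseteq J$ with $a_j\ge a_{j'}$. Since $a_j\le\delta$, Lemma 3.5(b) gives $\eta_j\ge-O(\delta)$. So $\eta_j>0$ for large $t$, and then also $\eta_{j'}>0$. Therefore $J$ and $\eta^*$ satisfy Definition 2.1(b).

(c) Under MPEC-LICQ, $J$ is the whole active set, so $\eta^*\in\Lambda_S$. For feasible $v$ near $v^*$, an active constraint with an inactive partner remains zero. Hence $f(v)-f(v^*)=\sum_{j\in J}\eta_j^*h_j(v)\ge0$. ∎

## 4. Feasible Sets of (NLP$_\epsilon$) and (MPEC)

Like [23, Theorem 3.1], the results above presuppose that the iterates exist. We verify this in two situations. Put $\mu_i=\epsilon^{2p_i}/2$. The feasible set of the subproblem is

$$\Omega(\epsilon)=\{v:\ h(v)+s>0,\ \ (h_i(v)+s_i)(h_{i'}(v)+s_{i'})=\mu_i,\ i\in[m]\}.$$

First, our parameters lose no strict local minimizer at which MPEC-LICQ holds.

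**Proposition 4.1.** Let MPEC-LICQ hold at a feasible point $v^*$. In each variant, $\operatorname{dist}(v^*,\Omega(\epsilon))\to0$ as $\epsilon\searrow0$. If $v^*$ is a strict local minimizer, it is a limit of local minimizers of the subproblems.

*Proof.* For each active $j$, impose $h_j+s_j=\sqrt{\mu_j}$ if $j'$ is active, and $h_j+s_j=\mu_j/(h_{j'}+s_{j'})$ otherwise. At $(s,\sqrt\mu)=0$, this system is solved by $v^*$ and has a surjective Jacobian. The implicit function theorem gives points of $\Omega(\epsilon)$ tending to $v^*$.

For the second claim, take a closed ball around $v^*$ on which it is the unique minimizer of (MPEC). Minimize the subproblem over this ball. Accumulation points of these minimizers are feasible and have value at most $f(v^*)$, so they equal $v^*$. In particular, the minimizers are eventually interior to the ball. ∎

For problem (1) no hypothesis is needed. We use the existence of weighted centers.

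**(F3)** [14, Chapter 4] Suppose $y^\top My\ge0$ for all $y$, and some $y>0$ satisfies $My+b>0$. Then for every positive vector $\mu$ there is a unique $y>0$ with $y_i(My+b)_i=\mu_i$ for all $i$.

**Theorem 4.2.** Consider (1) with arbitrary data. For every $\epsilon\in(0,1)$, every $p$, every $s\ge0$ and every $C>0$, the set $\Omega(\epsilon)$ contains exactly one point with hyperparameter $C$. Each tilted subproblem has a global minimizer. As $\epsilon_t\searrow0$, any sequence of local minimizers of the tilted subproblems is bounded, and all its accumulation points are strongly M-stationary.

*Proof.* For fixed $C$, the constraints on $(\alpha,\xi)$ have the positive semidefinite matrix $\left[\begin{smallmatrix}BB^\top&I\\-I&0\end{smallmatrix}\right]$. They are strictly feasible at $\alpha=\frac C2\mathbf 1$ with $\xi$ large. For fixed $\alpha$, the constraints on $(\zeta,z)$ have a skew-symmetric matrix. They are strictly feasible at $\zeta=\frac12\mathbf 1$ with $z$ large. Nonnegative shifts preserve both properties after translating the variables. Applying (F3) twice proves the first claim.

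In the tilted variant, all coordinates of $v$ exceed $-2$ on the closed set $\Omega(\epsilon)$. The objective is linear with positive coefficients, so a global minimizer exists. By Theorem 5.1 below, LICQ holds on $\Omega(\epsilon)$ for small $\epsilon$. Local minimizers then satisfy (2) and (SO), and Theorem 3.7 applies. ∎

## 5. Solving Subproblem (NLP$_\epsilon$)

Following [23], we solve the KKT system $F(v,\lambda):=(\nabla_vL(v,\lambda),-\Phi(v))=0$. The regularity needed for this turns out to be automatic.

### 5.1. The linear independence constraint qualification

**Theorem 5.1.** Fix a variant and a bounded set $X\subseteq\mathbb R^n$. For all small $\epsilon$, LICQ holds at every point of $\Omega(\epsilon)\cap X$. If $h$ is affine and shifts are used, one may take $X=\mathbb R^n$.

*Proof.* Otherwise there are $\epsilon_t\searrow0$ and feasible points $v^t\in X$ at which $D\Phi$ is rank deficient. In the plain variant, this contradicts (3) and Lemma 3.3. With shifts, it contradicts the rank statement of Lemma 3.5(a), whose hypothesis was verified in the proofs of Theorems 3.6 and 3.7. None of these rank arguments uses the objective or the first inequality in (2). ∎

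### 5.2. Second order sufficient condition

**Theorem 5.2.** Let $f$ be analytic, use the tilted variant, and let $X$ be bounded. For all small $\epsilon$, the matrix $DF(v,\lambda)$ is nonsingular at every zero of $F$ with $v\in X$. Every local minimizer in $X$ then satisfies the second order sufficient condition. If $f,G,H$ are affine, one may take $X=\mathbb R^n$.

*Proof.* We may assume that $X$ is a compact cube. Replace $\epsilon^{p_i}$ by a free parameter $e_i>0$, and regard $u=(e,s,\tau)$ as a variable. The derivative of $F$ with respect to $(\tau,e)$ is block triangular, with diagonal blocks $I$ and $\operatorname{Diag}(e_i/\rho_i)$. It is therefore invertible. By the parametric form of Sard's theorem, for almost every $u$ all zeros of $F(\cdot\,;u)$ are nonsingular.

Thus the set of $u$ admitting a singular zero with $v\in X$ has measure zero. It is also definable. For any $\epsilon_t\searrow0$, our parameters have type $(p,q,\omega)$. By Lemma 3.2(b), they lie in this set only finitely often. This proves nonsingularity.

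At a local minimizer, Theorem 5.1 provides a multiplier, and $\nabla^2_{vv}L$ is positive semidefinite on $\ker D\Phi$. Suppose its quadratic form vanishes at some $d$ in this kernel. Then $\nabla^2_{vv}L\,d=D\Phi^\top y$ for some $y$, so $DF\,(d,y)=0$ and $d=0$.

For affine data, Theorem 3.7(a) shows that all stationary points lie in one bounded set when $\epsilon$ is small. ∎

### 5.3. Damped Newton method

The damped Newton method solves $DF(w)d=-F(w)$ at $w=(v,\lambda)$. It then backtracks from the unit step, using the merit function $\frac12\|F\|^2$ and an Armijo constant $c\in(0,\frac12)$.

**Corollary 5.3.** In the setting of Theorem 5.2, let $\epsilon$ be small and let $\bar w=(\bar v,\bar\lambda)$ be a zero of $F$ with $\bar v\in X$. If the damped Newton iterates start near $\bar w$, or accumulate at $\bar w$, they converge to it Q-quadratically.

*Proof.* Since $DF(\bar w)$ is nonsingular, $\|F(w+d)\|=O(\|F(w)\|^2)$ near $\bar w$. The Armijo test for the unit step is $\|F(w+d)\|^2\le(1-2c)\|F(w)\|^2$, so it holds there. The local theory of Newton's method now applies. ∎

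In [23], the corresponding conclusion requires positive curvature on the critical cone as an assumption.

## 6. Examples

We report no numerical experiments. The following exact examples show which features of the method are needed.

### 6.1. Sharpness of the results

**Proposition 6.1.** Suppose $p\in[1,\infty)^m$ has rationally dependent entries. Then the conclusion of Theorem 3.4 fails for some MPEC with polynomial constraints and a linear objective, even with exact stationary points. For $p=(1,1)$, the MPEC can be taken affine with $n=m+1$.

*Proof.* Let $k\in\mathbb Z^m\setminus\{0\}$ satisfy $k^\top p=0$. The cone $\{u\ge0:k^\top u=0\}$ is rational. Hence $p=\sum_lc_lE^l$, where $c_l>0$ and the $E^l$ are nonnegative integer vectors orthogonal to $k$. Define

$$G_i(x,y)=\prod_lx_l^{E_i^l},\qquad H_i(x,y)=y_i,\qquad f(x,y)=k^\top y.$$

The point $x_l=\epsilon^{2c_l}$, $y=\frac12\mathbf 1$ is feasible for the plain subproblem. Since $\sum_ik_i\log G_i\equiv0$ for $x>0$, it is stationary with $\kappa=k/2$.

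At the limit $(0,\frac12\mathbf 1)$ all $H_i$ are inactive. For $\eta\in\Lambda_W$, the $y$-component of $Dh^\top\eta$ therefore vanishes identically, whereas $\nabla_yf=k\ne0$. The limit is neither weakly stationary nor AC-stationary. For $p=(1,1)$, take $G_1=G_2=x$. ∎

With a common smoothing parameter and no shifts, MPEC-LICQ thus cannot be replaced by any condition that all affine constraints satisfy.

**Example 6.2.** Let $v=(x,y_1,y_2)$, $G_i=y_i$, $H_i=y_i-x$, and

$$f=b_1(G_1+H_1)+b_2(G_2+H_2).$$

The multipliers at the origin are $(b_1+c,\,b_1-c)$ for the first pair and $(b_2-c,\,b_2+c)$ for the second, with $c\in\mathbb R$.

*Shifts are needed in Theorem 3.6.* Take $b=(1,-2)$ and $p_1>p_2$. On the plain feasible set,

$$f=\sqrt{x^2+2\epsilon^{2p_1}}-2\sqrt{x^2+2\epsilon^{2p_2}},$$

so $x=0$ is a strict local minimizer for small $\epsilon$. M-stationarity of the limit would force $c=\pm2$ in the second pair. The first pair then has multipliers $3$ and $-1$, so the limit is not M-stationary.

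*S-stationarity cannot be concluded in Theorem 3.7(b).* Take $b=(2,-1)$. On the tilted feasible set, the objective equals $|x|+o(1)(1+|x|)$, so its minimizers tend to the origin. The multipliers of the second pair always sum to $-2$, so the origin is not S-stationary.

### 6.2. Comparison with a common smoothing parameter

In this subsection $p=\mathbf 1$, $s=0$, $\tau=0$ and $\mu=\epsilon^2/2$, as in [23].

In (1), the variable $\zeta_i$ occurs only in the constraint functions $\zeta_i$ and $1-\zeta_i$. Weak stationarity therefore forces $\zeta\in\{0,1\}^N$. Conversely, a feasible point with binary $\zeta$ is M-stationary, with multipliers $\pm1/N$ on these constraints. So C- and M-stationarity are mild requirements for (1). A common parameter can nevertheless miss them.

**Example 6.3.** Take two folds, each containing two scalar samples whose products with their labels are $2$ and $-1$. Then $AB^\top\mathbf 1=(2,-1,2,-1)^\top$.

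Let $S:\mathbb R\to(0,1)$ be the inverse of $x\mapsto\frac1x-\frac1{1-x}$. It is strictly decreasing and satisfies $S(-u)=1-S(u)$. Write $C=\mu u$. Eliminating $z_i=\mu/(1-\zeta_i)$ and $\xi_j=\mu/(C-\alpha_j)$ from the smoothed equations gives

$$\alpha_j=C\,S\big(u\,((BB^\top\alpha)_j-1)\big),\qquad \zeta_i=S\big((AB^\top\alpha)_i/\mu\big).$$

Since $0<\alpha_j<C$, the following limits hold as $\mu\to0$, uniformly for $u$ in compact subsets of $(0,\infty)$:

$$\frac{\alpha_j}{\mu}\to R(u):=uS(-u),\qquad f\to\Psi(u):=\tfrac12\big[1+S(2R(u))-S(R(u))\big].$$

We have $\Psi<\frac12$, and $\Psi(u)\to\frac12$ as $u\to0$ or $u\to\infty$. Choose a compact interval in $(0,\infty)$ such that $\Psi$ is smaller at some interior point than at both endpoints.

By Theorem 4.2, each $u$ in this interval gives a feasible point. The formulas above show that these points form a compact set, bounded uniformly for small $\mu$. Minimizing $f$ over this set gives an interior value of $u$, and hence a local minimizer of the subproblem. It is stationary, since LICQ holds for these subproblems [23, Section 5.1].

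Every accumulation point of these minimizers has $C=0$ and $\zeta\in(0,1)^4$, so it is not weakly stationary. The strict inequalities at the endpoints persist under small changes of the samples. The failure therefore occurs on an open set of data. The limit has zero validation margins, which [23] excludes from the model by assumption, but the iterates do not avoid it.

For monotone constraints, we can identify the weakest hypothesis under which the unchanged method works.

**Proposition 6.4.** Let $v=(x,y)$, $G=y$ and $H=My+Qx+b$, with $M$ positive semidefinite (not necessarily symmetric), and let $f$ be affine. A limit $v^*$ of exact stationary points of the subproblems in [23] is C-stationary if and only if it is weakly stationary.

*Proof.* Only sufficiency needs proof. Let $(\bar\gamma,\bar\nu)\in\Lambda_W$ be a multiplier at $v^*$. Write $\eta^t=(\gamma,\nu)$, so that $\gamma_i=\kappa_iH_i(v^t)/\mu$ and $\nu_i=\kappa_iG_i(v^t)/\mu$.

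The $y$-components of the two stationarity equations give $\gamma-\bar\gamma=-M^\top(\nu-\bar\nu)$. Hence $(\gamma-\bar\gamma)^\top(\nu-\bar\nu)\le0$. Multiplying by $\mu$ yields

$$\|\kappa\|^2\le\sum_i\kappa_i\big(\bar\nu_iH_i(v^t)+\bar\gamma_iG_i(v^t)\big)-\mu\,\bar\gamma^\top\bar\nu\le o(1)\|\kappa\|+o(1).$$

So $\kappa\to0$, and the last paragraph of the proof of Theorem 3.4 applies. ∎

## 7. Conclusion

Rationally independent rates make FB smoothing converge to C-stationary points of affine MPECs without any constraint qualification, and to AC-stationary points for analytic constraints. For affine problems, shifts and a tilt give bounded iterates and nonsingular Newton systems. Under a weak second order condition, they also give strongly M-stationary limits.

These statements are asymptotic. How small $\epsilon$ must be depends on the data and the exponents, and for large $m$ it may be below machine precision. Quantitative thresholds and a numerical study remain open.
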